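# AN ELEMENTARY PROOF OF THE UNIQUENESS-GUARANTEED STATISTICAL RIP FOR ALLTOP GABOR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kaplan, Pohl and Lee showed that the $m\times m^2$ Gabor matrix of the Alltop window has the uniqueness-guaranteed statistical restricted isometry property. Their argument relies on Tropp's theory of random subdictionaries. This paper gives a short proof from the coherence alone. Norm preservation takes one application of Azuma's inequality, and uniqueness takes only linear algebra and counting. For distortions $0<\delta\le 1$, the original probability bound is obtained for every prime $m\ge5$ and without the logarithmic condition on the number of measurements.

***Index Terms***— Alltop window, coherence, Gabor matrices, statistical RIP, unique sparse representation

## 1. INTRODUCTION

Compressive sampling asks for a $k$-sparse vector $f\in\mathbb C^N$ to be determined from $m\ll N$ linear measurements $Af$. Small coherence of $A$ is easy to verify, but the classical guarantees derived from it stop at sparsity of order $\sqrt m$ [1, 2]. Random matrices allow nearly linear sparsity because they have the *restricted isometry property (RIP)* [3]. Explicit RIP matrices lag behind: a recent construction reaches $k=m^{2/3-o(1)}$ [4].

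Calderbank, Howard and Jafarpour [5] therefore studied fixed matrices acting on random signals. Their *statistical RIP (StRIP)* requires that the norm of most sparse signals is nearly preserved. Their *uniqueness-guaranteed StRIP (UStRIP)* also requires that most sparse signals are determined by their measurements. Kaplan, Pohl and Lee [6] established both properties for the Gabor matrix of the Alltop window. Recovery of random signals with this matrix had been studied earlier in [7].

The proof in [6] follows [5]. It rescales the rows so that the columns form a group up to phases, computes two expectations, and applies a self-avoiding McDiarmid inequality twice. For uniqueness it then invokes Tropp's results on the conditioning of random subdictionaries [8], which rest on Banach space probability. Later treatments of such conditioning estimates still use decoupling and matrix concentration inequalities [9, 10].

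This paper avoids the group structure and all conditioning estimates. Uniqueness depends only on exact linear relations among the columns, and the coherence tells us two things about them: every relation is long, and a subspace of dimension at most $m/2$ contains few columns. We enlarge the random support to about $m/2$ indices. With probability at least $1/2$, this creates no new relation. Given the enlarged set, fewer than $m$ relations have to be examined, and the original support is very unlikely to contain all terms of any one of them.

The ingredients have precedents. The two consequences of coherence are the spark bound of [1, 2] and the trace bound for the rank, see [11] and [12, Lemma 8]. The reduction of uniqueness to a statement about spans goes back to [13, 8]. The work closest to ours in method is [12], where the rank bound excludes competing representations that overlap little with a given linearly independent support. Enlarging a random set is the familiar *sprinkling* device, and the absence of short relations is exploited in a related way for codes on the erasure channel [14, 15]. We are not aware of an earlier proof of UStRIP along these lines.

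## 2. NOTATIONS AND SIGNAL MODEL

**General notations** The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\Sigma_k^N$ consists of the vectors in $\mathbb C^N$ with at most $k$ nonzero entries, where $1\le k\le N$. For a matrix with columns $a_1,\dots,a_N$ and an index set $S$, we put $V(S)=\operatorname{span}\{a_j:j\in S\}$. Logarithms are natural.

**StRIP** As in [6, Def. 1], the signal $f$ is uniformly distributed over the unit vectors of $\Sigma_k^N$. Thus
$$f=\sum_{j=1}^k f_j\,e_{s_j},$$
where the positions $s_1,\dots,s_k$ are drawn uniformly without replacement from $\{1,\dots,N\}$ and, independently, $(f_1,\dots,f_k)$ is uniform on the unit sphere of $\mathbb C^k$.

**Definition 1:** *Let $A\in\mathbb C^{m\times N}$ have unit columns, and consider the events*
$$\big|\,\|Af\|^2-1\,\big|\le\delta, \tag{1}$$
$$\{h\in\Sigma_k^N: Ah=Af\}=\{f\}. \tag{2}$$
*Then $A$ has $(k,\delta,\epsilon)$-StRIP if (1) has probability greater than $1-\epsilon$. It has $(k,\delta,\epsilon)$-UStRIP if this is true of (2) as well.*

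The result to be reproved is the following.

**Theorem 1 ([6, Thms. 3 and 4]):** *Let $m\ge5$ be a prime with $m\equiv2\pmod 3$, let $0<\delta\le1$ and $k<1+(m^2-1)\delta$, and set*
$$\epsilon=2\exp\Big(-\Big(\delta-\frac{k-1}{m^2-1}\Big)^2\frac{m}{8k}\Big).$$
*Then the Alltop Gabor matrix has $(k,\delta,\epsilon)$-StRIP. If moreover $m\ge c\,k\,\delta^{-2}\log m$ for some constant $c>0$, it has $(k,\delta,2\epsilon)$-UStRIP.*

The customary range of $\delta$ is left implicit in [6]. Some upper bound is needed for the second assertion, since (2) fails for $k>m$ however large $\delta$ is.

**Azuma's inequality** We use one concentration result [16]. If $X_1,\dots,X_k$ are real martingale differences with $|X_j|\le b_j$ for constants satisfying $\sum_j b_j^2\le v$, then
$$\Pr\Big(\Big|\sum_{j}X_j\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2v}\Big),\qquad t>0. \tag{3}$$

## 3. STRIP OF ALLTOP GABOR SYSTEMS

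**The Gabor matrix** From now on, $m\ge5$ is a prime, $N=m^2$ and $\omega=\mathrm e^{2\pi\mathrm i/m}$. The Alltop window [17] is $\alpha(x)=m^{-1/2}\omega^{x^3}$ on $\mathbb Z_m$. Its Gabor matrix $G_\alpha\in\mathbb C^{m\times N}$ has the unit columns
$$a_{(\tau,\nu)}(x)=\alpha(x-\tau)\,\omega^{\nu x},\qquad(\tau,\nu)\in\mathbb Z_m\times\mathbb Z_m,$$
which we also number as $a_1,\dots,a_N$.

**Consequences of coherence** The next lemma collects three known facts. Like all other statements below, it is proved in the appendix.

**Lemma 2:** *For every prime $m\ge5$, the columns of $G_\alpha$ satisfy:*

- ***(P1)*** *$|\langle a_i,a_j\rangle|\le1/\sqrt m$ whenever $i\ne j$.*
- ***(P2)*** *If $a_r\in V(C)$ and $r\notin C$, then $|C|\ge\sqrt m$.*
- ***(P3)*** *A subspace of dimension at most $m/2$ contains fewer than $m$ columns.*

**Statistical RIP** Property (P1) and the random signs of the coefficients already give norm preservation.

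**Theorem 3:** *Let $m\ge5$ be a prime and $\delta>0$. Then $G_\alpha$ has $(k,\delta,\epsilon_0)$-StRIP, where*
$$\epsilon_0=2\exp\Big(-\frac{\delta^2m}{8k}\Big). \tag{4}$$

## 4. USTRIP OF ALLTOP GABOR SYSTEMS

We treat uniqueness separately from norm preservation, using only (P2) and (P3).

**Theorem 4:** *Let $m\ge5$ be a prime and $k\le(m-1)/2$. The probability that (2) fails for $A=G_\alpha$ is at most*
$$2m\Big(\frac{2k}{m-1}\Big)^{\sqrt m}, \tag{5}$$
*and it is zero if $k<\sqrt m$.*

Comparing (5) with (4) gives the main result.

**Theorem 5:** *Let $m\ge5$ be a prime and $0<\delta\le1$. For $A=G_\alpha$, the events (1) and (2) hold simultaneously with probability greater than $1-2\epsilon_0$. In particular, $G_\alpha$ has $(k,\delta,2\epsilon_0)$-UStRIP.*

*Remark 1:* The hypotheses of Theorem 1 give $0\le\frac{k-1}{m^2-1}<\delta$, and hence $\epsilon_0\le\epsilon$. So Theorems 3 and 5 imply Theorem 1, whatever the value of $c$.

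The theorems of [6] are stated for the uniform distribution, but their proof sketches allow more general coefficients. A small addition to our proof covers these too. It is not needed for Theorem 1.

**Proposition 6:** *Let $m\ge5$ be a prime with $m\equiv2\pmod3$, and let $0<\delta\le1$. Theorem 3 remains true if $(f_1,\dots,f_k)$ has an arbitrary distribution on the unit sphere, independent of the positions. Theorems 4 and 5 remain true if, in addition, every proper subspace of $\mathbb C^k$ has probability zero.*

## 5. DISCUSSION

For fixed $\rho<1/2$ and $k\le\rho\,(m-1)$, the bound (5) is at most $2m(2\rho)^{\sqrt m}$, which tends to zero. Random signals are therefore identifiable with high probability at sparsity proportional to $m$, whereas the hypothesis of Theorem 1 limits $k$ to the order $m/\log m$.

The Gabor structure enters Theorems 3–5 only through (P1). The same proofs apply to any $m\times m^2$ matrix with unit columns and coherence at most $1/\sqrt m$, where $m\ge5$ is odd.

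Like UStRIP itself, these results do not assert that basis pursuit finds $f$ or that recovery is stable under noise. For such questions, the conditioning estimates of [8–10] give information that our argument does not.

## 6. APPENDIX – PROOFS

*Proof (Lemma 2):* (P1) The inner product of distinct columns $a_{(\tau,\nu)}$ and $a_{(\tau',\nu')}$ is $\frac1m\sum_x\omega^{q(x)}$, where
$$q(x)=(x-\tau)^3-(x-\tau')^3+(\nu-\nu')x .$$
If $\tau=\tau'$, the sum vanishes. Otherwise $q$ is quadratic with leading coefficient $3(\tau'-\tau)\ne0$ in $\mathbb Z_m$, so the sum is a Gauss sum of modulus $\sqrt m$.

(P2) There is a nontrivial relation $\sum_{j\in C\cup\{r\}}z_ja_j=0$. Choose $i$ with $|z_i|$ maximal. Taking the inner product with $a_i$ gives $|z_i|\le|C|\,|z_i|/\sqrt m$.

(P3) The Gram matrix $K$ of any $m$ columns has $\operatorname{tr}K=m$ and, by (P1), $\operatorname{tr}K^2\le2m-1$. Cauchy–Schwarz for its nonzero eigenvalues gives $m^2\le(2m-1)\operatorname{rank}K$. Hence these columns span a space of dimension greater than $m/2$. ∎

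*Proof (Theorem 3):* 1) Expanding the square gives
$$\|G_\alpha f\|^2-1=\sum_{j=1}^kD_j,\qquad D_j=2\operatorname{Re}\Big\langle f_ja_{s_j},\sum_{i<j}f_ia_{s_i}\Big\rangle. \tag{6}$$
By (P1) and Cauchy–Schwarz,
$$|D_j|\le b_j:=\frac{2|f_j|}{\sqrt m}\sum_{i<j}|f_i|,\qquad\sum_jb_j^2\le\frac{4k}{m}\sum_{i<j}|f_i|^2|f_j|^2\le\frac{2k}{m}. \tag{7}$$

2) Replace each $f_j$ by $\xi_jf_j$, where the $\xi_j$ are independent uniform signs. This changes neither the distribution of the signal nor the $b_j$. Condition on everything except the signs. Then $D_j$ equals $\xi_j$ times a function of $\xi_1,\dots,\xi_{j-1}$, so the $D_j$ are martingale differences. By (3), the event (1) fails with probability at most $2\exp(-\delta^2m/(4k))<\epsilon_0$. ∎

*Proof (Theorem 4):* Let $S=\{s_1,\dots,s_k\}$. Let $B$ be the event that $a_r\in V(S\setminus\{r\})$ for some index $r$, inside or outside $S$. By (P2), $B$ is impossible if $k<\sqrt m$.

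1) *Outside $B$, uniqueness holds almost surely.* Fix positions for which $B$ does not occur. The columns indexed by $S$ are then linearly independent, so no other vector supported in $S$ has the same measurements as $f$. Let $R\ne S$ be another set of $k$ indices. If $V(S)\subseteq V(R)$, the two spaces are equal by dimension. Then $a_r\in V(S)$ for $r\in R\setminus S$, which is excluded. Hence the coefficient vectors with $G_\alpha f\in V(R)$ form a proper subspace of $\mathbb C^k$, which has probability zero. There are finitely many $R$, so (2) holds almost surely. It remains to bound $\Pr(B)$.

2) *Enlarging the support.* Put $n=(m-1)/2$ and continue drawing without replacement up to $s_n$. Write $S_j=\{s_1,\dots,s_j\}$ and $T=S_n$. Let $F$ be the event that
$$a_{s_{j+1}}\notin V(S_j)\qquad\text{for all }k\le j<n .$$
By (P3), $V(S_j)$ contains fewer than $m$ columns, of which $j$ have already been drawn. Given $s_1,\dots,s_j$, the next column therefore lies in $V(S_j)$ with probability at most $\frac{m-j}{m^2-j}\le\frac1m$. Thus $\Pr(F\mid s_1,\dots,s_k)\ge1-n/m>1/2$. Since $B$ depends only on $s_1,\dots,s_k$,
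$$\Pr(B)\le2\Pr(B\cap F). \tag{8}$$

3) *Listing the relations.* By (P3), fewer than $m$ indices $r$ satisfy $a_r\in V(T\setminus\{r\})$. For each of them, fix one representation
$$a_r=\sum_{i\in C_r}z_{r,i}\,a_i,\qquad C_r\subseteq T\setminus\{r\},\quad z_{r,i}\ne0, \tag{9}$$
chosen as a function of $r$ and the unordered set $T$ only. By (P2), $|C_r|\ge\sqrt m$.

On $B\cap F$, one of the sets $C_r$ is contained in $S$. Indeed, take $r$ with $a_r\in V(S\setminus\{r\})$, so that $C_r$ is defined. If $C_r\not\subseteq S$, its last drawn element is $s_{j+1}$ for some $j\ge k$. Both $a_r$ and all the other terms of (9) lie in $V(S_j)$. Hence so does $a_{s_{j+1}}$, contrary to $F$.

4) *Counting.* Conditionally on $T$ alone, $S$ is a uniform $k$-subset of $T$. It contains a given set $C\subseteq T$ with probability at most $(k/n)^{|C|}$. A union bound over the sets $C_r$ yields
$$\Pr(B\cap F)\le m\,(k/n)^{\sqrt m}.$$
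Together with (8), this proves (5). ∎

*Proof (Theorem 5):* We may assume $2\epsilon_0\le1$. Then $m/k\ge8\log4>11$, so $11k\le m-1$ and Theorem 4 applies. If $k<\sqrt m$, then (2) holds almost surely. If $k\ge\sqrt m$, we use $m\le\mathrm e^{\sqrt m}$ and $2\mathrm e/11<1/2<\mathrm e^{-1/8}$ to bound (5) by
$$2\Big(\frac{2\mathrm e}{11}\Big)^{\sqrt m}\le2\,\mathrm e^{-\sqrt m/8}\le2\,\mathrm e^{-m/(8k)}\le\epsilon_0 .$$
By Theorem 3, (1) fails with probability less than $\epsilon_0$. Adding the two failure probabilities finishes the proof. ∎

*Proof (Proposition 6):* The proof of Theorem 4 uses only that the coefficients are independent of the positions and almost surely avoid each proper subspace. Theorem 5 follows from Theorems 3 and 4. So only Theorem 3 needs attention. Fix the coefficients. We may assume $\epsilon_0\le1$, which gives $k\le\delta^2m/5$.

1) As $m\equiv2\pmod3$, cubing permutes $\mathbb Z_m$. Hence $\sum_\tau\alpha(x-\tau)=0$ for every $x$, and the columns of $G_\alpha$ sum to zero. It follows that
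$$\mathbb E[a_{s_j}\mid s_1,\dots,s_{j-1}]=-\frac1{N-j+1}\sum_{i<j}a_{s_i}.$$
Let $E_j=\mathbb E[D_j\mid s_1,\dots,s_{j-1}]$, with $D_j$ from (6). For each $l<j$, (P1) gives $\sum_{i<j}|\langle a_{s_i},a_{s_l}\rangle|\le1+k/\sqrt m$. Using $k\le\delta^2m/5$, $m\ge5$ and (7), we obtain
$$|E_j|\le\frac{\sqrt m+k}{m^2-k}\,b_j\le\frac{b_j}{m},\qquad\sum_j|E_j|\le\frac km\sqrt{\frac2m}\le\frac\delta7 .$$

2) The martingale differences $D_j-E_j$ are bounded in modulus by $\frac65b_j$. Apply (3) with $t=\frac67\delta$ and $v=(\frac65)^2\,\frac{2k}m$. Then (1) fails with probability at most
$$2\exp\Big(-\frac{25}{49}\cdot\frac{\delta^2m}{4k}\Big)<\epsilon_0 .\qquad ∎$$
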